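# A SHORT PROOF OF THE BRANDWEIN–STRAWDERMAN MINIMAX THEOREM FOR SPHERICALLY SYMMETRIC UNIMODAL DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ have a spherically symmetric unimodal density about $\theta\in\mathbb R^p$, $p\ge3$. Let the loss be $(\delta-\theta)'D(\delta-\theta)$, where $D$ is positive definite with largest eigenvalue $d_L$ and $\operatorname{tr}D\ge2d_L$. We give a short, self-contained proof that $(1-ar(\|X\|^2)/\|X\|^2)X$ is minimax when $0\le r\le1$, $r(t)$ is nondecreasing, $r(t)/t$ is nonincreasing, and $0\le a\le c_0(\operatorname{tr}D/d_L-2)/E_0\|X\|^{-2}$. Here $c_0=2p/((p+2)(p-2))$ for $p\ge4$ and $c_0=.96$ for $p=3$. In dimension three, Brandwein and Strawderman proved the value $.75$ and proposed $.96$ on numerical evidence. Our main step is to compute the cross term of the risk in two ways and cancel the one difficult expectation between them.

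## 1. Introduction

Consider estimating a location vector $\theta\in\mathbb R^p$, $p\ge3$, from one observation $X$ under the general quadratic loss

$$L(\delta,\theta)=(\delta-\theta)'D(\delta-\theta),\tag{1.1}$$

where $D$ is symmetric and positive definite with largest eigenvalue $d_L$. The case $D=I$ is called quadratic loss.

For normal $X$ and quadratic loss, Stein [15] showed that the minimax estimator $X$ is inadmissible. James and Stein [12], with $r\equiv1$, and then Baranchik [2] improved on it by estimators of the form

$$\delta_{a,r}(X)=\left(1-\frac{a\,r(\|X\|^2)}{\|X\|^2}\right)X.\tag{1.2}$$

Bock [4] allowed general $D$, while Strawderman [17] and Berger [3] treated classes of nonnormal densities. In 1978, Brandwein and Strawderman [7] covered the whole of the following class.

**DEFINITION 1.1.** The distribution of $X$ is *spherically symmetric unimodal* (s.s.u.) about $\theta$ if its Lebesgue density is a nonincreasing function of $\|x-\theta\|$. It is *spherical uniform* if it is uniform on a solid ball centered at $\theta$.

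Their main result [7, Theorem 4.2.2] says that $\delta_{a,r}$ is minimax for every s.s.u. distribution, provided that $\operatorname{tr}D\ge2d_L$,

$$0\le r\le1,\qquad r(t)\text{ is nondecreasing},\qquad h(t):=r(t)/t\text{ is nonincreasing}\quad(t>0),\tag{1.3}$$

and

$$0\le a\le\frac{c_0}{E_0\|X\|^{-2}}\left(\frac{\operatorname{tr}D}{d_L}-2\right).\tag{1.4}$$

We prove this with

$$c_0=\frac{p\,\kappa}{p-2},\qquad \kappa=\begin{cases}2/(p+2),&p\ge4,\\ .32,&p=3.\end{cases}\tag{1.5}$$

For $p\ge4$ this is the constant of [7]. For $p=3$ it is the value $.96$ announced in the abstract of [7], whose proof reaches $.75$. That proof uses series expansions, monotone likelihood ratios and many cases in $p$ and $\|\theta\|$.

Brandwein [5] later removed unimodality for $p\ge4$, with a smaller constant. In 1991, Brandwein and Strawderman [8] found a much shorter method, based on the divergence theorem and superharmonicity in the spirit of Stein [16]. Refinements and accounts of it appear in [6], [9, Section 3], [10, Chapter 5] and [11], and it is the closest earlier work to ours. For (1.2), that method uses superharmonicity of $h(\|x\|^2)$, secured by taking $p\ge4$ and $r$ concave. Conditions (1.3) do not give this property. It fails for $r\equiv1$ when $p=3$, and for $r(t)=\min\{1,\max(\frac12,t)\}$ in every dimension. Dimension three was studied separately by Ralescu, Brandwein and Strawderman [14]. We have not been able to consult that paper, and claim no priority for the value $.96$.

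Several of our tools are borrowed. The integration by parts is a case of the Stein–Berger identity (see [9, Lemma 3.4]). The use of superharmonic means for $r\equiv1$ follows [8], and the mixing argument is that of [7, Section 3] and [17]. The simplification comes from two steps that we have not seen elsewhere. Identity (2.3) reduces every $r$ satisfying (1.3) to $r\equiv1$, for all $p\ge3$ and all $\theta$ at once. The pointwise inequality (4.1) reduces general $D$ to $D=I$. No result of [7] is assumed.

Throughout, $T=\|X\|^2$, and $r$, $h$ and their derivatives $\dot r$, $\dot h$ are evaluated at $T$ unless an argument is shown. We write $E$ for $E_\theta$ and put

$$G_D=2E[h\,(X-\theta)'DX].$$

Since $h^2X'DX\le d_Lrh\le d_Lh$, expanding the loss gives

$$E[L(X,\theta)-L(\delta_{a,r},\theta)]=aG_D-a^2E[h^2X'DX]\ge a\,(G_D-a\,d_L\,Eh).\tag{1.6}$$

The task is therefore to bound $G_D$ below by a multiple of $Eh$.

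Section 2 does this for the spherical uniform distribution and quadratic loss. Section 3 passes to s.s.u. distributions, and Section 4 to general quadratic loss. Section 5 contains remarks, and Section 6 is an appendix proving four elementary facts used along the way.

## 2. The spherical uniform distribution under quadratic loss

In this section $p\ge3$, $X$ is uniform on the ball of radius $1$ about $\theta$, and $r$ satisfies (1.3). Put

$$W=1-\|X-\theta\|^2,\qquad m=E[1/T]<\infty.$$

Integration by parts (Lemma 6.1), with $T\dot h=\dot r-h$, gives

$$G_I=(p-2)E[Wh]+2E[W\dot r].\tag{2.1}$$

The law of cosines, $2(X-\theta)'X=T+1-\|\theta\|^2-W$, gives a second expression:

$$G_I=Er+(1-\|\theta\|^2)Eh-E[Wh].\tag{2.2}$$

The difficult term $E[Wh]$ occurs with opposite signs. Adding $p-2$ times (2.2) to (2.1) removes it:

$$(p-1)G_I=(p-2)\big\{Er+(1-\|\theta\|^2)Eh\big\}+2E[W\dot r].\tag{2.3}$$

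For $r\equiv1$, equations (2.1) and (2.3) say that $G_I=(p-2)k(\theta)m$, where

$$k(\theta):=\frac{E[W/T]}{m}=\frac{1-\|\theta\|^2+1/m}{p-1}.\tag{2.4}$$

We first show that $k(\theta)\ge\kappa$, and then that $r\equiv1$ is the worst case.

### 2.1. The James–Stein estimator for $p\ge4$

**THEOREM 2.1.1.** *If $p\ge4$, then $k(\theta)\ge2/(p+2)$ for all $\theta$.*

**PROOF.** For $\varepsilon>0$, the function $u(x)=(\|x\|^2+\varepsilon)^{-1}$ satisfies

$$\Delta u=-\frac{2(p-4)\|x\|^2+2p\varepsilon}{(\|x\|^2+\varepsilon)^3}\le0.$$

By the divergence theorem, its mean over the sphere $\|x-\theta\|=\rho$ is nonincreasing in $\rho$. Conditioning on $\|X-\theta\|$ and using the covariance inequality (Lemma 6.2), we obtain

$$E[\|X-\theta\|^2u(X)]\le E\|X-\theta\|^2\,Eu(X)=\frac p{p+2}\,Eu(X).$$

Thus $E[Wu(X)]\ge\frac2{p+2}Eu(X)$. Let $\varepsilon\downarrow0$. □

### 2.2. The James–Stein estimator for $p=3$

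Put $s=\|\theta\|$ and $w=1-s^2$. A line through the origin whose angle with $\theta$ has cosine $v$ meets the ball in a chord of length $2(w+s^2v^2)_+^{1/2}$. In polar coordinates about the origin, $1/T$ cancels the Jacobian. Hence

$$m=3\int_0^1(w+s^2v^2)_+^{1/2}\,dv=\tfrac32\ell,\qquad \ell:=1+\frac w{2s}\log\frac{1+s}{|1-s|},\tag{2.2.1}$$

where $\ell=2$ at $s=0$ and $\ell=1$ at $s=1$. By (2.4),

$$2k(\theta)=w+\frac2{3\ell}.\tag{2.2.2}$$

**THEOREM 2.2.1.** *If $p=3$, then $k(\theta)>.32$ for all $\theta$.*

**PROOF.** CASE 1: $s\ge1$. At $s=1$ we have $2k(\theta)=2/3$. For $s>1$, since $w<0$ and $2n+1\le3^n$,

$$\ell=1+w\sum_{n\ge0}\frac{s^{-2n-2}}{2n+1}\le1+\frac w{s^2-\frac13}=\frac{2/3}{s^2-\frac13}.$$

Hence $2k(\theta)\ge w+s^2-\frac13=\frac23$.

CASE 2: $s<1$. Now $0<w\le1$. From $\log y\le y-1$ at $y=e^{-3}/w$, and $e^3>20$, we get $\log(1/w)\le2+1/(20w)$. Therefore

$$\ell=1+w+w\sum_{n\ge1}\frac{s^{2n}}{2n+1}\le1+w+\frac w2\log\frac1w\le\frac{41}{40}+2w.$$

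By (2.2.2) and the arithmetic–geometric mean inequality,

$$2k(\theta)\ge\frac\ell2+\frac2{3\ell}-\frac{41}{80}\ge\frac2{\sqrt3}-\frac{41}{80}>.64.\qquad\square$$

### 2.3. Baranchik estimators for $p\ge3$

**THEOREM 2.3.1.** *If $X$ is uniform on the unit ball about $\theta$, $p\ge3$, and $r$ satisfies (1.3), then*

$$G_I\ge(p-2)\,k(\theta)\,Eh\ge(p-2)\,\kappa\,Eh.$$

**PROOF.** Since $r$ is nondecreasing, Lemma 6.2 gives $Eh=E[r/T]\le m\,Er$. Insert $Er\ge Eh/m$ in (2.3) and discard $2E[W\dot r]\ge0$. By (2.4), this is the first inequality. The second follows from Theorems 2.1.1 and 2.2.1. □

## 3. Spherically symmetric unimodal distributions under quadratic loss

Let $X$ be s.s.u. about $\theta$, and let $f$ be the density of $X-\theta$. The sets $\{f>y\}$ are balls about the origin, and $f=\int_0^\infty\mathbf 1_{\{f>y\}}\,dy$. We may therefore write

$$X=\theta+RU,$$

where $U$ is uniform on the unit ball about the origin and $R>0$ is independent of $U$. In particular,

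$$E_0\|X\|^{-2}=\frac p{p-2}\,ER^{-2}.\tag{3.1}$$

Suppose that (3.1) is finite. Lemma 6.3, applied given $R$, shows that $Eh\le E\|X\|^{-2}\le E_0\|X\|^{-2}$. Also $|h\,(X-\theta)'DX|\le d_L(1+\|\theta\|/\|X\|)$. Thus all the expectations in (1.6) are finite.

**THEOREM 3.1.** *If $X$ is s.s.u. about $\theta$, $p\ge3$, $E_0\|X\|^{-2}<\infty$, and $r$ satisfies (1.3), then*

$$G_I\ge\frac{(p-2)\,c_0}{E_0\|X\|^{-2}}\,Eh.$$

**PROOF.** Define

$$H(R)=R^2E[h\mid R]=E\big[h_R(\|U+\theta/R\|^2)\,\big|\,R\big],\qquad h_R(t)=\frac{r(R^2t)}t.$$

Given $R$, apply Theorem 2.3.1 to the observation $X/R$, the center $\theta/R$ and the function $t\mapsto r(R^2t)$, which also satisfies (1.3). Averaging over $R$ gives

$$G_I\ge(p-2)\,\kappa\,EH(R).$$

The function $h_R(t)$ is nonincreasing in $t$ and nondecreasing in $R$, while $\|\theta/R\|$ is nonincreasing in $R$. By Lemma 6.3, $H$ is nondecreasing and bounded by $E\|U\|^{-2}$. Lemma 6.2 then gives

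$$Eh=E[R^{-2}H(R)]\le ER^{-2}\,EH(R).$$

Combine the last two displays with (3.1) and (1.5). □

## 4. Minimax estimators under general quadratic loss

We can now prove the main theorem.

**THEOREM 4.1.** *Let $X$ be s.s.u. about $\theta\in\mathbb R^p$, $p\ge3$, and let the loss be (1.1) with $\operatorname{tr}D\ge2d_L$. Suppose that $r$ satisfies (1.3) and $a$ satisfies (1.4), where $c_0=2p/((p+2)(p-2))$ for $p\ge4$ and $c_0=.96$ for $p=3$. Then the risk of $\delta_{a,r}$ is at most that of $X$ for every $\theta$, and $\delta_{a,r}$ is minimax.*

**PROOF.** By Lemma 6.4, $X$ is minimax, so it suffices to compare risks. If $E_0\|X\|^{-2}=\infty$, then (1.4) means $a=0$ and there is nothing to prove. Otherwise, rescale the loss so that $d_L=1$, and put $q=\operatorname{tr}D\in[2,p]$.

Since $\dot h\le0$, $X'DX\le T$ and $\dot r\ge0$, we have almost surely

$$qh+2\dot h\,X'DX\ \ge\ qh+2T\dot h\ =\ (q-2)h+2\dot r\ \ge\ \frac{q-2}{p-2}\big\{(p-2)h+2\dot r\big\}.\tag{4.1}$$

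The expression in braces is what the left side becomes when $D=I$. Multiply (4.1) by $R^2-\|X-\theta\|^2\ge0$, apply Lemma 6.1 given $R$, and average over $R$. Together with Theorem 3.1 and (1.4), this gives

$$G_D\ge\frac{q-2}{p-2}\,G_I\ge\frac{(q-2)\,c_0}{E_0\|X\|^{-2}}\,Eh\ge a\,Eh.$$

Hence (1.6) is nonnegative. □

## 5. Remarks and conclusions

*The best constant.* The proof remains valid with $\inf_\theta k(\theta)$ in place of $\kappa$. Theorem 4.1 therefore holds with $c_0$ replaced by

$$c^*=\frac p{p-2}\inf_\theta k(\theta).$$

No larger constant is possible. Indeed, for the unit ball with $D=I$ and $r\equiv1$, the difference in risks is exactly $am\{(p-2)k(\theta)-a\}$. For $p\ge4$, it was shown in [7] that (1.5) cannot be increased. For $p=3$, Theorem 2.2.1 and the value of (2.2.2) at $s=.98$ give $.96\le c^*<.975$.

*Strict improvement.* In Theorem 4.1, suppose also that $a>0$, that $r\not\equiv0$ and that $X$ has finite risk. Then $\delta_{a,r}$ has strictly smaller risk at some $\theta$. If $r$ is constant, take $\theta=0$, where $k(0)=2/p>\kappa$. Otherwise take $\|\theta\|^2>0$ in the support of the measure $\dot r(t)\,dt$. The term discarded from (2.3) is then positive for every value of $R$.

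*Scope.* For the spherical uniform distribution alone, [7, Theorems 2.3.1 and 4.1.2] also contains results in which $r(t)/t$ need not be monotone. They are not part of the main theorem, and we neither use nor reprove them.

## 6. Appendix

The following facts are standard. Proofs are included to keep the paper self-contained.

**LEMMA 6.1** (integration by parts). *If $r$ satisfies (1.3), then $r$ and $h$ are locally Lipschitz on $(0,\infty)$. If, moreover, $p\ge3$ and $X$ is uniform on the ball of radius $R$ about $\theta$, then*

$$G_D=E\big[(R^2-\|X-\theta\|^2)(h\operatorname{tr}D+2\dot h\,X'DX)\big].$$

**PROOF.** For $0<t<u$, (1.3) gives $0\le r(u)-r(t)\le(u-t)h(t)$. This proves the first claim, and shows that $0\le\dot r(t)\le h(t)\le1/t$ almost everywhere.

The field $g(x)=h(\|x\|^2)Dx$ is thus locally Lipschitz away from $0$, with $\|g(x)\|=O(\|x\|^{-1})$ and, almost everywhere,

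$$\operatorname{div}g(x)=h(\|x\|^2)\operatorname{tr}D+2\dot h(\|x\|^2)\,x'Dx=O(\|x\|^{-2}).$$

Apply the divergence theorem to $(R^2-\|x-\theta\|^2)_+\,g(x)$ on $\{\|x\|>\varepsilon\}$. The boundary term is $O(\varepsilon^{p-2})$. Letting $\varepsilon\downarrow0$, dominated convergence gives

$$\int_{\|x-\theta\|<R}\big\{(R^2-\|x-\theta\|^2)\operatorname{div}g(x)-2(x-\theta)'g(x)\big\}\,dx=0.\qquad\square$$

**LEMMA 6.2** (Chebyshev's covariance inequality). *Let $V$ be a real random variable. If $\varphi$ is bounded and nondecreasing, $\psi$ is nonincreasing, and $E|\psi(V)|<\infty$, then $E[\varphi(V)\psi(V)]\le E\varphi(V)\,E\psi(V)$.*

**PROOF.** For an independent copy $V^*$, take expectations in $(\varphi(V)-\varphi(V^*))(\psi(V)-\psi(V^*))\le0$. □

**LEMMA 6.3** (a case of Anderson's inequality [1]). *If $U$ is uniform on the unit ball about the origin and $\psi\ge0$ is nonincreasing, then $E\psi(\|U+\eta\|^2)$ is a nonincreasing function of $\|\eta\|$.*

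**PROOF.** By integrating over the level sets of $\psi$, it suffices to show that the volume common to two balls does not increase as their centers move apart. Each line parallel to the line of centers meets the balls in two intervals of fixed lengths. The overlap of these intervals does not increase as their midpoints separate. □

**LEMMA 6.4** (see Kiefer [13] for the general theory). *If $X$ is s.s.u. about $\theta$, then $X$ is minimax under the loss (1.1).*

**PROOF.** Let $f$ be the density of $X-\theta$, and let $B_N$ be the ball of radius $N$ about the origin. For any estimator $\delta$,

$$\int_{B_{N+n}}E_\theta L(\delta,\theta)\,d\theta\ \ge\int_{B_N}\int_{B_n}L(\delta(x),x-z)f(z)\,dz\,dx\ \ge\ \operatorname{vol}(B_N)\int_{B_n}z'Dz\,f(z)\,dz,$$

because the term linear in $z$ integrates to zero. Divide by $\operatorname{vol}(B_{N+n})$, and let $N\to\infty$ and then $n\to\infty$. The maximum risk of $\delta$ is at least $\int z'Dz\,f(z)\,dz$, which is the constant, possibly infinite, risk of $X$. □
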